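# Sharp Bounds on the Synergy Between Stored Energy and Workload Postponement in Data Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data center can lower its electricity bill by storing energy or by postponing work. We ask whether the two together can save more than the sum of what they save apart, and by how much. Consider a battery with capacity $Y$ and recharge and discharge limits $R\le D\le Y$, a deadline of $\delta\ge2$ slots, no wear costs, and an uncapped grid supply whose unit price does not depend on the amount drawn. The largest ratio of the joint saving to the sum of the separate savings is exactly $\min[\delta+1,Y/D]$ when the future is known, and exactly $1+\min[Y,\delta D]/R$ when it is not. If the battery can carry the whole load, the ratio is at most one with foresight, but it can still be large without it. For such a battery and i.i.d. inputs, we show that the excess saving is at most the value of perfect foresight to the workload scheduler alone, and that this bound is tight. We also give bounds for wear costs and for convex tariffs.

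## I. Introduction

Electricity prices change over time, and a data center has two ways to profit from this. It can buy energy early and keep it in the batteries of its uninterruptible power supply (UPS). It can also buy energy late, by postponing work that tolerates delay. Urgaonkar, Urgaonkar, Neely and Sivasubramaniam [1] placed both options in one model and designed an online algorithm that operates them jointly. For three battery sizes, their experiments show savings of 5%, 8% and 11% from the battery, 4%, 8% and 12% from postponement, and 8%, 15% and 21% from both. Each joint saving is a little below the sum of the separate ones.

This looks like a general rule, since the two options compete for the same cheap slots. The rule would also be useful. An operator could value a battery as if no work were postponed and treat the result as an upper bound on what the battery adds.

In this paper, we determine when the rule holds and how badly it can fail. Much depends on what the controller knows. Postponing work is a gamble when prices are uncertain, because the price at the deadline may be high. A charged battery insures this gamble. A battery that recharges slowly earns little on its own, but it can insure a backlog as large as its capacity. An analysis that assumes perfect foresight misses this effect entirely.

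Our results below assume that the unit price does not depend on the power drawn and that this power is uncapped.

1. Postponement by $\delta$ slots adds no more than three things: a discharge limit that is $\delta+1$ times larger, a discharge cost that is $\delta+1$ times smaller, and $\delta$ further slots of forecast. None of the three can be reduced (Theorem 1). In particular, the rule holds under perfect foresight if discharging is free and the battery can carry the load.
2. Without wear costs, and for $R\le D\le Y$, we find the exact worst-case factor by which the rule fails, both with and without foresight (Theorem 2).
3. For i.i.d. inputs, no wear costs and a battery that can carry the load, the insurance is worth at most what perfect foresight would be worth to the scheduler alone. If the price is also independent of the delay-tolerant load, the joint saving is at most the battery's saving plus twice the scheduler's (Theorem 3).

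Section VII treats convex tariffs and a cap on grid power.

## II. Related Work

The guarantee in [1] compares one algorithm with the joint optimum. It does not relate that optimum to the optima of the two options taken separately. Recent studies co-optimize storage and computing load numerically [2], [3]. Madjidian, Roozbehani and Dahleh [4] ask which batteries a population of deferrable loads can imitate, whereas we ask what a real battery adds to such loads.

Substitutes and complements have a classical theory for deterministic network flows [5], [6] and for optimization on lattices [7]. The splittings used for Theorems 1 and 4 are in that spirit. Peng, Wu and Souza [8] study these relations among investments in storage, renewable and flexible generation. The view of a customer's patience as advance information appears in Hariharan and Zipkin [9]. We know of no earlier sharp bound on the joint saving in terms of the separate savings.

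Online and hindsight profits of a storage trader are compared in [10], [11], without postponement. Our i.i.d. analysis uses three known tools: the base-stock form of optimal storage policies [12], [13], the representation of a convex cost as an integral over price thresholds (see, e.g., [14]), and a standard quantile argument from prophet inequalities [15]. We prove what we need of each.

## III. Basic Model

We use the slotted model of [1, Sec. VI] with two changes. The deadline is a hard constraint and work may be served on arrival, so that $\delta=0$ means no postponement. Also, the cap on grid power is omitted until Section VII.

### A. Workload Model

Slot $t\ge0$ brings delay-tolerant work $W_1(t)\ge0$ and delay-intolerant work $W_2(t)\ge0$, both measured in units of energy. Their sum $W(t)$ is at most $W_{max}$. Intolerant work is served in slot $t$, and tolerant work by slot $t+\delta$.

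Let $U(t)$ be the backlog at the start of slot $t$, with $U(0)=0$ and $W_1(r)=0$ for $r<0$. Write $\Delta U(t)=U(t+1)-U(t)$, and similarly for other sequences. A backlog sequence can be realized within the deadlines if and only if

$$0\le U(t)\le M(t):=\sum_{r=t-\delta}^{t-1}W_1(r),\qquad \Delta U(t)\le W_1(t). \tag{1}$$

Serving the oldest work first always realizes it.

### B. Battery Model

Let $x(t)$ be the usable energy in the battery and let $u(t)=\Delta x(t)$. We require

$$0\le x(t)\le Y,\qquad -D\le u(t)\le R. \tag{2}$$

The controller chooses $x(0)$. A slot with $u(t)>0$ incurs a wear cost $C_{rc}\ge0$, and a slot with $u(t)<0$ incurs a wear cost $C_{dc}\ge0$. We say that the battery *can carry the load* if $D\ge\min[Y,W_{max}]$.

### C. Cost Model

Energy cannot be sold back, so the grid draw satisfies

$$P(t)=W(t)+u(t)-\Delta U(t)\ge0. \tag{3}$$

The bill in slot $t$ is $C(t)P(t)$, where the prices $C(t)$ are bounded. The *input* is the process $(W_1(t),W_2(t),C(t))$. Its law is known and, unless stated otherwise, arbitrary.

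A policy has *forecast* $L\in\{0,1,\dots,\infty\}$ if its decisions in slot $t$ depend only on the input up to slot $t+L$ and on private randomness. It is *causal* if $L=0$ and *clairvoyant* if $L=\infty$.

## IV. Control Objective

The saving of a policy is

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\Big\{C(t)[W(t)-P(t)]-C_{rc}1_{u(t)>0}-C_{dc}1_{u(t)<0}\Big\}. \tag{4}$$

Let $G_L$ be the supremum of (4) over policies with forecast $L$. Let $G^d_L$ be the same quantity with postponement only ($Y=0$), and $G^b_L$ with the battery only ($\delta=0$). We write $G^b_L[D',C'_{dc}]$ when the discharge limit and discharge cost are changed to $D'$ and $C'_{dc}$.

By (3), the partial sums of $P(t)-W(t)$ are bounded. Adding a constant to all prices therefore changes no saving. In particular,

$$\sum_{t<T}C(t)[W(t)-P(t)]=\sum_{t<T}[1-C(t)][P(t)-W(t)]+O(1). \tag{5}$$

We call a slot *idle* if no work arrives in it. Equation (5) gives a bound that we use in several examples:

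**(B)** If every price is $0$ or at least $1$, and all slots priced above $1$ are idle, then the battery alone saves at most $R$ per slot of price $0$, whatever its forecast and discharge limit.

Define the *synergy factor* $\sigma_L$ as the least constant such that

$$G_L\le G^d_L+\sigma_L\,G^b_L\quad\text{for every input.} \tag{6}$$

Thus $\sigma_L$ is the largest factor by which postponement can raise the value of a battery.

## V. Splitting a Joint Policy

The following example shows the insurance effect.

*Example 1.* Let $R<D=Y$, with no wear costs. The input repeats a frame with four parts:

- one slot of price $1$ with $W_1=Y$;
- $\delta-1$ idle slots of price $2$;
- one idle slot whose price is $0$ or $2$, according to a fresh fair coin;
- $\lceil Y/R\rceil$ idle slots of price $1$.

A scheduler that does not know the coin when the work arrives gains nothing, since postponed work costs at least $1$ on average. By (B), the battery alone saves at most $R/2$ per frame.

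A causal joint policy can keep the battery full and postpone the work to its deadline. If the price is then $0$, it uses the grid. Otherwise it uses the battery and refills it at price $1$. This saves $Y/2$ per frame.

Hence the battery adds at least $Y/2$ per frame for a causal controller. By Theorem 1 below, it adds at most $R/2$ for a clairvoyant one.

### A. Splitting with a Forecast

**Theorem 1** (Exchange Law). *For every $\delta\ge1$, the following hold.*

1. *For every input, battery and forecast $L$,*
$$G_L\le G^d_{L+\delta}+G^b_{L+\delta}\Big[(\delta+1)D,\ \frac{C_{dc}}{\delta+1}\Big]. \tag{7}$$
2. *If $C_{dc}=0$ and the battery can carry the load, then $G_\infty\le G^d_\infty+G^b_\infty$.*
3. *Part 1 becomes false if the factor $\delta+1$ is lowered in either place, or if the forecast $L+\delta$ is shortened by one slot in both terms.*

*Proof.* Fix a joint policy. Serve tolerant work oldest first, and withdraw stored energy oldest first. In a slot with a discharge, give the stored energy to the oldest work served in that slot. By (3), there is enough such work.

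Each infinitesimal unit of energy now has a purchase slot $a$, with $a=-1$ for the initial charge. It is consumed by work with some arrival slot $r$, with $r=\infty$ if it is never consumed. Call the unit *early* if $a<r$ and *late* otherwise. Every early unit passes through the battery. A late unit has $r\le a\le r+\delta$, and $a=r$ if its work is intolerant.

Define two policies.

- The *postponement policy* serves the work of each late unit in slot $a$. It serves all other work on arrival. It meets every deadline.
- The *battery policy* stores each early unit from slot $a$ until slot $r$. It buys the energy for all other work on arrival.

The units held by the battery policy at any time are also in the original battery, so its level is at most $Y$. Its inflow in slot $t$ is at most $u(t)^+$. Its outflow is at most $W(t)$, and also at most $\sum_{s=t}^{t+\delta}u(s)^-\le(\delta+1)D$.

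Net the inflow against the outflow. The battery policy then recharges only when the joint policy does. It discharges in slot $t$ only if the joint policy discharges in one of the slots $t,\dots,t+\delta$. With the cost $C_{dc}/(\delta+1)$, its total wear up to any time therefore exceeds that of the joint policy by at most a constant.

Let $P^d$ and $P^b$ be the grid draws of the two policies. Each unit bought in slot $t$, and each unit of work arriving in slot $t$, is counted in exactly one of $P^d(t)$ and $P^b(t)$. Hence

$$W(t)-P(t)=[W(t)-P^d(t)]+[W(t)-P^b(t)].$$

Finally, all work that has arrived by slot $t$ is served by slot $t+\delta$. The actions of the joint policy up to slot $t+\delta$ thus determine how much of the energy bought in slot $t$ is late, and how much of the work arriving in slot $t$ receives early energy. Both new policies therefore have forecast $L+\delta$. This proves part 1.

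A battery used alone never discharges more than $\min[Y,W_{max}]$ in a slot, which gives part 2. Part 3 is proved in Appendix A. ∎

### B. Performance Theorem

We now give all three systems the same information.

**Theorem 2** (Synergy Factor). *Suppose $C_{rc}=C_{dc}=0$, $0<R\le D\le Y$ and $\delta\ge1$.*

1. *For clairvoyant control, $\sigma_\infty=\min[\delta+1,\,Y/D]$.*
2. *For causal control,*
$$\sigma_0=1+\frac{\min[Y,\delta D]}{R}\quad\text{if }\delta\ge2,\qquad \sigma_0=\frac{\min[Y,D+R]}{R}\quad\text{if }\delta=1.$$
*Moreover, $\sigma_L\le\sigma_0$ for every $L$.*
3. *Let $Y>R$ and $\epsilon>0$. There is an i.i.d. input with $W_2=0$ and $W_{max}\le D$ for which $G^d_0=0$ and*
$$G_0\ge\Big(\frac{\min[Y,\delta D+R]}{R}-\epsilon\Big)G^b_0>0.$$

All the extremal inputs have $G^d_L=0$. The values in parts 1 and 2 are therefore also the suprema of $G_L/(G^d_L+G^b_L)$.

In part 3 the battery can carry the load, so a clairvoyant controller sees no synergy at all. The price range in that part grows as $\epsilon\to0$. The lower bound in part 2 for $\delta\ge2$ needs only the prices $0$, $1$ and $2$.

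### C. Proof of Theorem 2

*Proof (part 1).* Let $K=\min[Y,(\delta+1)D]$. The battery policy built for Theorem 1 discharges at most $K$ per slot. Multiplying its levels by $D/K\le1$ gives a feasible policy for the actual battery, with $D/K$ times the saving. Thus $\sigma_\infty\le K/D$.

For the converse, repeat a frame consisting of $\lceil Y/R\rceil$ idle slots of price $0$, one slot of price $1$ with $W_1=K$, and $\delta$ idle slots of price $1$. Postponement alone saves nothing. The battery alone saves at most $D$ per frame. Jointly, the battery serves all the work over $\delta+1$ slots and saves $K$. ∎

*Proof (part 2, upper bounds).* Fix a joint policy. We construct a sequence $e(t)$ from its past actions and set

$$x'=x-e,\qquad U'=U-e.$$

One can view $e(t)$ as backlog that has been charged to the battery in advance. Since $P-W=\Delta x'-\Delta U'$, the joint saving splits into a term for $U'$ and a term for $x'$.

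It suffices to show that $U'$ satisfies (1), and that a translate of $x'/c$ is a feasible battery-only policy, where $c$ is the claimed factor. Both policies have the same forecast as the original, so (6) then holds with the constant $c$ for every $L$.

First let $\delta\ge2$. Put $Q=\min[Y,\delta D]$ and $c=1+Q/R$. Define $e(0)=0$ and

$$e(t+1)=\min\big[e(t)+W(t)+u(t),\ U(t+1),\ Q\big]. \tag{8}$$

We claim that $e(t)\ge0$. Let $s\le t$ be the last slot at which $e(s)$ equals $U(s)$ or $Q$. Such a slot exists because $e(0)=U(0)$. Then

$$e(t)=e(s)+\sum_{v=s}^{t-1}[W(v)+u(v)].$$

There are three cases.

- If $e(s)=U(s)$, then (3) gives $e(t)\ge U(t)\ge0$.
- If $e(s)=Q=Y$, then $e(t)\ge Y+x(t)-x(s)\ge0$.
- If $e(s)=Q=\delta D$, then $t<s+\delta$. Otherwise we would have $e(s+\delta)\ge\sum_{v=s}^{s+\delta-1}W(v)\ge U(s+\delta)$. By (8) this forces $e(s+\delta)=U(s+\delta)$, contrary to the choice of $s$. Hence $e(t)\ge\delta D-(t-s)D\ge0$.

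So $0\le e\le\min[U,Q]$, and therefore $0\le U'\le M$. If the first or second term attains the minimum in (8), then $\Delta e\ge\Delta U$, by (3) or by $e\le U$ respectively. If the third does, then $\Delta e\ge0$. Thus $\Delta U'\le\max[0,\Delta U]\le W_1$, and $U'$ satisfies (1).

Next, $-Q\le x'\le Y$ and $-D-Q\le\Delta x'\le R+Q$. Also $\Delta x'\ge-W$, by (8). Since $R\le D\le Y$, the sequence $(x'+Q)/c$ satisfies (2), and it satisfies (3) with zero backlog.

Now let $\delta=1$. Put $c=\min[Y,D+R]/R$ and $e=\min[U,x,D]$. Then $0\le U'(t+1)\le W_1(t)$, which gives (1). We have $\Delta e\le W+u$ in each of three cases:

- if $e(t)=U(t)$, then $\Delta e\le\Delta U\le W+u$;
- if $e(t)=x(t)$, then $\Delta e\le u$;
- if $e(t)=D$, then $\Delta e\le W_1-D\le W+u$.

So $\Delta x'\ge-W$. Furthermore $0\le x'\le Y$, which gives $\Delta x'\le\min[Y,R+D]=cR$ and $-\Delta x'\le\min[Y,2D]\le cD$. Hence $x'/c$ is feasible. ∎

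*Proof (part 2, lower bound for $\delta\ge2$).* Each frame starts with a slot of price $1$ and $W_1=Q$. A fresh fair coin determines the next $\delta$ slots.

- On heads, the first has price $1$ and $W_2=R$, the second is idle at price $0$, and the rest are idle at price $1$.
- On tails, all are idle at price $2$.

The frame ends with $\lceil Y/R\rceil$ idle slots of price $1$.

Work postponed from the first slot costs at least $1$ on average, so $G^d_0=0$. By (B), the battery alone saves at most $R/2$ per frame.

The joint policy starts each frame with a full battery and postpones the tolerant work. On heads, it serves the intolerant work from the battery. It then clears the backlog and recharges at price $0$, saving $Q+R$. On tails, it serves the backlog from the battery over $\delta$ slots and refills at price $1$, saving nothing. Its mean saving is $(Q+R)/2$ per frame, so $\sigma_0\ge1+Q/R$. ∎

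*Proof (part 3).* Let $K=\min[Y-R,\delta D]$ and $w=K/\delta\le D$. Each slot is independently of one of three types:

- *usual*, with probability $1-2\eta$: price $1$ and $W_1=w$;
- *cheap*, with probability $\eta$: idle, with price $0$;
- *dear*, with probability $\eta$: idle, with price $1+\eta^{-\delta}$.

A unit of work that is not served on arrival gains at most $1$. With probability $\eta^\delta$, all its remaining slots are dear and it loses $\eta^{-\delta}$. Hence $G^d_0=0$. By (B), $G^b_0\le\eta R$.

The following causal policy maintains $x\ge U$.

- In a dear slot, draw nothing. Serve the work that is due, which is at most $w$, from the battery.
- In a cheap slot, clear the backlog and recharge as much as possible.
- In a usual slot, set $U(t+1)=\min[x(t),M(t+1),U(t)+w]$, which is at most $K$. Move $x$ toward $K$ as far as (2) and (3) allow.

After $N=\lceil K/R\rceil+2\delta+\lceil Y/w\rceil$ consecutive usual slots, we have $x=U=K$. Only cheap slots contribute to the right side of (5). Their contributions are nonnegative, and equal $K+R$ after such a run. Therefore

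$$G_0\ge\eta(1-2\eta)^N(K+R). \tag{9}$$

Letting $\eta\to0$ proves part 3. Here $G^b_0>0$ follows from the upper bound in part 2.

This also gives the lower bound in part 2 for $\delta=1$ and $Y>R$. If $\delta=1$ and $Y=R$, the claimed value is $1$, which the deterministic input of part 1 attains. ∎

## VI. Independent and Identically Distributed Inputs

The guarantees of [1] are proved for i.i.d. inputs. Theorem 2 part 3 shows that the synergy can be large even then. We now show that, for these inputs, the battery term in (7) needs no forecast. Throughout this section there are no wear costs, and prices are shifted to lie in $[0,\bar C]$ with $\bar C>0$.

Let $A(t)=\min[W(t),(\delta+1)D]$. This bounds the stored energy that can ever reach the work arriving in slot $t$. For a threshold $\tau\in[0,\bar C]$, define

$$\xi_\tau=\begin{cases}R&\text{if }C\le\tau,\\-A&\text{if }C>\tau,\end{cases}$$

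where $(C,A)$ are the values in one slot. Integrals over $\tau$ run over $[0,\bar C]$ unless limits are shown.

**Lemma 1** (Optimality Equation). *There are a constant $\rho$ and a nonincreasing function $h:[0,\bar C]\to[0,Y]$ such that*

$$\mathbb E\int(h(\tau)-x-\xi_\tau)^+d\tau=\rho+\int(h(\tau)-x)^+d\tau\quad\text{for all }x\in[0,Y]. \tag{10}$$

*Moreover, $G^b_0[(\delta+1)D,0]\ge\mathbb E\{CA\}-\rho$.*

*Proof.* See Appendix B. ∎

We will treat waiting work as a standing offer to buy stored energy at the lowest price seen since that work arrived. Let $o(\tau)$ be the volume of offers priced above $\tau$. Define the potential

$$\Phi(x,o)=\int\max[h(\tau)-x,\,-o(\tau)]\,d\tau,$$

which satisfies $|\Phi|\le\bar CY$. The next lemma says that keeping such offers open brings no advantage.

**Lemma 2** (Standing Offers). *For every $x\in[0,Y]$ and every nonincreasing function $o\ge0$,*

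$$\mathbb E\int\max\big[h(\tau)-x-\xi_\tau,\ -o(\tau)1_{C>\tau}\big]d\tau\ \ge\ \rho+\Phi(x,o). \tag{11}$$

*Proof.* See Appendix C. ∎

### A. Performance Theorem

**Theorem 3** (I.I.D. Inputs). *Suppose the input triples are i.i.d. over slots, $C_{rc}=C_{dc}=0$ and $\delta\ge1$.*

1. *We have $G_0\le G^d_\infty+G^b_0[(\delta+1)D,0]$. In particular, if the battery can carry the load, then*
$$G_0-G^d_0-G^b_0\le G^d_\infty-G^d_0.$$
2. *If the battery can carry the load and $C(t)$ is independent of $W_1(t)$, then*
$$G_0\le\kappa_\delta G^d_0+G^b_0,\qquad \kappa_\delta=\Big(1-\big(\tfrac{\delta}{\delta+1}\big)^{\delta}\Big)^{-1}\le2.$$
3. *Neither term on the right of the first inequality in part 1 can be multiplied by a constant below $1$. In part 2, the constant $\kappa_1=2$ cannot be lowered.*

### B. Proof of Theorem 3

*Proof (part 1).* Fix a causal joint policy and allocate energy to work as in the proof of Theorem 1. Let $b(r,t)$ be the stored energy given in slot $t$ to work that arrived in slot $r$. Then

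$$\sum_r b(r,t)=u(t)^-,\qquad \sum_t b(r,t)\le A(r).$$

Let $m(r,t)=\min_{r\le s\le t}C(s)$. A clairvoyant scheduler serves all tolerant work in the cheapest slot of its window, so

$$G^d_\infty=\mathbb E\{W_1(0)[C(0)-m(0,\delta)]\}.$$

Consider a unit of work that arrives in slot $r$ and is served in slot $t$. If it is served from the grid, it saves $C(r)-C(t)\le C(r)-m(r,t)$. If it is served from the battery, it saves $[C(r)-m(r,t)]+m(r,t)$, before the cost of recharging. The difference $C(r)-m(r,t)$ is zero for intolerant work and at most $C(r)-m(r,r+\delta)$ for tolerant work.

The expected saving over $T$ slots is therefore at most

$$TG^d_\infty-\sum_{t<T}\mathbb E\{k(t)\}+O(1),\qquad k(t):=C(t)u(t)^+-\sum_r m(r,t)\,b(r,t). \tag{12}$$

To bound $k(t)$, define

$$o_t(\tau)=\sum_{r<t}1_{m(r,t-1)>\tau}\Big[A(r)-\sum_{s<t}b(r,s)\Big],\qquad \beta_t(\tau)=\sum_r1_{m(r,t)>\tau}\,b(r,t).$$

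The function $o_t$ is nonnegative and nonincreasing. The pair $(x(t),o_t)$ is independent of the input in slot $t$. Also $0\le\beta_t(\tau)\le u(t)^-$, and

$$k(t)+C(t)A(t)=\int\big[1_{C(t)>\tau}\,(u(t)^++A(t))-\beta_t(\tau)\big]d\tau.$$

Fix $\tau$, drop it and the index $t$ from the notation, and write $o'=o_{t+1}(\tau)$. If $C>\tau$, then $o'=o+A-\beta$, and

$$u^++A-\beta+\max[h-x-u,\,-o']=\max[h-x+A+u^--\beta,\ u^+-o]\ge\max[h-x+A,\,-o].$$

If $C\le\tau$, then $\beta=o'=0$, and

$$\max[h-x-u,\,0]\ge\max[h-x-R,\,0].$$

In both cases the last expression is the integrand in (11). Integrating over $\tau$, taking expectations and applying Lemma 2, we get

$$\mathbb E\{k(t)\}+\mathbb E\{CA\}+\mathbb E\{\Phi(x(t+1),o_{t+1})\}\ge\rho+\mathbb E\{\Phi(x(t),o_t)\}.$$

Summing over $t<T$ gives

$$-\sum_{t<T}\mathbb E\{k(t)\}\le T(\mathbb E\{CA\}-\rho)+2\bar CY.$$

Part 1 now follows from (12) and Lemma 1. ∎

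*Proof (part 2).* Let $n=\delta+1$. Call a slot *good* if its price lies in the lowest $1/n$ of the price distribution, with ties broken at random. Let $\theta$ be the corresponding quantile and $\bar c$ the mean price of a good slot. Then

$$\mathbb E\{m(0,\delta)\}\ge\theta-n\,\mathbb E\{(\theta-C)^+\}=\bar c.$$

By independence, $G^d_\infty\le\mathbb E\{W_1\}(\mathbb E\{C\}-\bar c)$.

Now serve tolerant work in the first good slot among the first $\delta$ slots of its window, and at its deadline if there is none. This causal rule saves

$$\big(1-(1-1/n)^\delta\big)\,\mathbb E\{W_1\}(\mathbb E\{C\}-\bar c).$$

Hence $G^d_\infty\le\kappa_\delta G^d_0$, and part 1 applies. Finally, $(1+1/\delta)^\delta\ge2$ gives $\kappa_\delta\le2$. ∎

*Proof (part 3).* The input used for Theorem 2 part 3 has $G^d_\infty\le w\delta\eta=\eta K$ and $G^b_0\le\eta R$, and its battery can carry the load. Comparing with (9) as $\eta\to0$ proves the first claim.

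For the second, let $\delta=1$ and $D=Y$. Each slot has $W_1=W_2=Y$ with probability $q$ and is idle otherwise. Independently, its price is $0$ or $2$ with probability $\eta$ each, and $1$ otherwise. Then $G^d_0=\eta qY$, and (5) gives $G^b_0\le\eta qY+\eta R$.

The joint policy runs in cycles. It waits with a full battery for a slot that is not idle, and acts according to the price in that slot.

- At price $2$, it serves the intolerant work from the battery and buys the energy for the tolerant work one slot later.
- At price $1$, it postpones the tolerant work. In the next slot, it serves that work from the battery if the price is $2$ and from the grid otherwise.
- At price $0$, it serves the work on arrival.

After any discharge, it refills in slots of price $1$. All other work in the cycle is served on arrival.

By (5), the mean saving per cycle is $2\eta Y+(1-2\eta)\eta Y$. For fixed $Y/R$, the mean cycle length is at most $1/q+1+O(\eta)$. The renewal-reward theorem gives

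$$\liminf_{\eta\to0}\frac{G_0-G^b_0}{G^d_0}\ge\frac3{1+q}-1-\frac R{qY}.$$

Taking $R=q^2Y$ and $q\to0$ sends the right side to $2$. ∎

*Remark.* Part 1 can fail without the i.i.d. assumption. Let $R=D=Y=1$ and $\delta=2$, and repeat these four slots:

- an idle slot of price $0$;
- a slot of price $1$ with $W_1=1$;
- by a fair coin, either a slot of price $2$ with $W_2=1$ or an idle slot of price $1$;
- an idle slot of price $1$.

Here $G^d_\infty=0$. A causal battery that holds $z$ after the second slot saves at most $(1-z)+\frac12\cdot2z=1$ per frame. The joint policy waits for the coin and uses the battery for the intolerant work if it comes, and for the tolerant work if not. It saves $3/2$.

## VII. Extensions to Basic Model

### A. Wear Costs

Theorem 1 allows wear costs, but no bound of the form (6) does so in general. Appendix A gives an input with $C_{dc}>0$ on which neither option saves anything alone, while the two together do.

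For causal control, a recharge cost has the same effect. In Example 1, take $R=D=Y$ and $C_{rc}=Y$, and lower the price of the last slot to $0$. No recharge can gain more than it costs, so $G^b_0=G^d_0=0$. The joint policy still saves $Y/2$ per frame. By Theorem 1 part 2, this battery shows no synergy under perfect foresight.

### B. Peak Power and Convex Tariffs

Suppose we impose $P(t)\le P_{peak}$, with $P_{peak}\ge W_{max}+R$ as in [1]. The cap does not affect the battery alone and cannot increase $G_L$. All the upper bounds above thus remain valid, provided the term $G^d$ is computed without the cap. If $P_{peak}\ge(\delta+1)W_{max}+R$, the cap never binds.

Now let the bill be a convex function $c_t(P)$ on $[0,P_{peak}]$, for any $P_{peak}\ge W_{max}$. These functions are uniformly bounded and form part of the input. The cap applies to all three systems.

**Theorem 4** (Convex Tariffs). *Suppose $C_{rc}=C_{dc}=0$, $0<R\le D\le Y$ and $\delta\ge1$.*

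1. *If all work is delay tolerant, then $G_L\le G^d_L+(Y/R)\,G^b_L$ for every $L$. The factor $Y/R$ cannot be lowered, even for $L=\infty$.*
2. *If intolerant work is allowed and $\delta\ge2$, then no finite factor depending only on $Y,R,D,\delta$ exists, even for $R=D=Y$ and $L=\infty$.*

*Proof.* See Appendix D. ∎

## VIII. Numerical Illustration

Table I evaluates our formulas for $Y=20$ and the limits $R=0.2$ and $D=1$ used in the first experiment of [1, Sec. VII]. It assumes the basic model without wear costs.

**Table I.** Worst-case ratio of the joint saving to the sum of the separate savings.

| Inputs and information | $\delta=1$ | $\delta=2$ | $\delta=10$ | $\delta=60$ |
|---|---|---|---|---|
| Arbitrary, clairvoyant | 2 | 3 | 11 | 20 |
| Arbitrary, causal | 6 | 11 | 51 | 101 |
| $W_{max}\le D$, clairvoyant | 1 | 1 | 1 | 1 |
| $W_{max}\le D$, i.i.d., causal | 6 | 11 | 51 | 100 to 101 |
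| As above, with $C$ independent of $W_1$ | $\le2$ | $\le1.8$ | $\le1.63$ | $\le1.59$ |

The third and fourth rows show that a study with perfect foresight can understate the synergy by a large factor. These are worst cases, not predictions for a particular market. In particular, Theorem 3 does not cover the trace-driven experiment of [1], which has correlated prices, wear costs and a power cap.

## IX. Conclusions and Future Work

We have compared the joint value of stored energy and workload postponement with their separate values. In the basic model, a battery that discharges freely and can carry the load never gains from postponement when the future is known. Under uncertainty it can gain a great deal, because it insures the postponed work. Without wear costs and for $R\le D\le Y$, we found the exact worst-case gain. For i.i.d. inputs, we bounded it by the value of foresight to the scheduler.

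Several questions remain open: (i) the exact value of $\sigma_L$ for finite $L\ge1$, (ii) the causal factor when $R>D$, (iii) the best constant in Theorem 3 part 2 for $\delta\ge2$, and (iv) an analogue of Theorem 3 with wear costs.

## Appendix A: Proof of Theorem 1, Part 3

*Discharge limit.* Use the input from the proof of Theorem 2 part 1, with $Y\ge(\delta+1)D$. The joint saving is $(\delta+1)D$ per frame, and postponement alone saves nothing. A battery with discharge limit $D'$ saves at most $D'$ per frame.

*Discharge cost.* Let $R=D=Y=\delta+1$, $C_{rc}=0$ and $C_{dc}=1$. Repeat a frame consisting of one idle slot of price $0$, then $\delta+1$ slots of price $1$ with $W_1=1$, then $\delta$ idle slots of price $1$.

Postponement alone saves nothing. The joint policy serves all the work with one discharge and saves $\delta$ per frame. A battery with discharge cost $C'$ saves at most $(\delta+1)(1-C')^+$ per frame. This is less than $\delta$ when $C'>1/(\delta+1)$, and it is zero when $C'=C_{dc}$.

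*Forecast.* In Example 1, a scheduler with forecast $\delta-1$ does not know the coin when the work arrives, so $G^d_{\delta-1}=0$. By (B), the battery term is at most $R/2$ per frame. The causal joint saving is at least $Y/2>R/2$. ∎

## Appendix B: Proof of Lemma 1

Let $\mathcal K$ be the set of convex, nonincreasing, $\bar C$-Lipschitz functions on $[0,Y]$ that vanish at $Y$. This set is convex, and compact in the uniform norm. Every $H\in\mathcal K$ can be written as

$$H(x)=\int(h(\tau)-x)^+d\tau,$$

where $h(\tau)$ is the least minimizer of $\tau x+H(x)$ on $[0,Y]$. The function $h$ is nonincreasing.

For $u\in[-A,R]$, we have $C(u+A)=\int(u-\xi_\tau)^+d\tau$. Since $a^++b^+\ge(a+b)^+$, every such $u$ with $x+u\in[0,Y]$ satisfies

$$C(u+A)+H(x+u)\ge\int(h(\tau)-x-\xi_\tau)^+d\tau. \tag{13}$$

Let $u^*$ be the point of $[-A,R]$ nearest to $h(C)-x$. It is feasible, because $x+u^*$ lies between $x$ and $h(C)$. Consider the numbers $u^*-\xi_\tau$ and $h(\tau)-x-u^*$. For $\tau<C$, either the first is zero or both are nonnegative. For $\tau\ge C$, either the first is zero or both are nonpositive. Hence $u^*$ attains equality in (13).

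Let $\mathcal TH(x)$ be the expectation of the minimum over $u$ of the left side of (13). The operator $\mathcal T$ is nonexpansive in the uniform norm. The right side of (13) shows that $\mathcal TH$ is convex, nonincreasing and $\bar C$-Lipschitz.

The map $H\mapsto\mathcal TH-\mathcal TH(Y)$ is therefore a continuous map of $\mathcal K$ into itself. Schauder's theorem gives a fixed point, and this is (10) with $\rho=\mathcal TH(Y)$.

For this fixed point, using $u^*$ in every slot is a causal battery-only policy with discharge limit $(\delta+1)D$. It satisfies

$$\mathbb E\{C(t)(u(t)+A(t))+H(x(t+1))-H(x(t))\}=\rho.$$

Since $H$ is bounded, its saving is $\mathbb E\{CA\}-\rho$. ∎

## Appendix C: Proof of Lemma 2

Let $J_o(x)$ be the left side of (11) minus $\Phi(x,o)$. At $x=0$ the function $o$ has no effect on either term, because $h\ge0$ and $A\ge0$. Hence $J_o(0)=\rho$, by (10). Since $J_o$ is Lipschitz, it suffices to show that its right derivative is nonnegative on $[0,Y)$.

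Fix $x<Y$. The function $h+o$ is nonincreasing, so there is a $\tau^*\in[0,\bar C]$ such that $h+o>x$ below $\tau^*$ and $h+o\le x$ above it. Differentiating under the integral gives

$$J_o'(x)=\int\Big[1_{h(\tau)+o(\tau)>x}-\Pr\big\{h(\tau)+o(\tau)1_{C>\tau}-\xi_\tau>x\big\}\Big]d\tau.$$

For $\tau<\tau^*$, the event in braces can fail only when $C\le\tau$. For $\tau>\tau^*$, it can hold only when $C>\tau$. Therefore

$$J_o'(x)=\int_0^{\tau^*}\Pr\{C\le\tau,\ h(\tau)-R\le x\}\,d\tau-\int_{\tau^*}^{\bar C}\Pr\{C>\tau,\ h(\tau)+o(\tau)+A>x\}\,d\tau. \tag{14}$$

If $\tau^*=\bar C$, this is nonnegative. Otherwise, let $y$ be the right limit of $h$ at $\tau^*$. Taking right limits in $h+o\le x$ and using the monotonicity of $o$, we obtain

$$y+o(\tau)\le x\quad\text{for all }\tau>\tau^*. \tag{15}$$

In particular, $y\le x<Y$.

Now apply (14) at the point $y$, with the zero function in place of $o$. The corresponding threshold $\tau_0$ is at most $\tau^*$, and the derivative vanishes by (10). Thus

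$$\int_0^{\tau_0}\Pr\{C\le\tau,\ h(\tau)-R\le y\}\,d\tau=\int_{\tau_0}^{\bar C}\Pr\{C>\tau,\ h(\tau)+A>y\}\,d\tau. \tag{16}$$

The first integral in (14) is at least the left side of (16), because $\tau^*\ge\tau_0$ and $x\ge y$. The second is at most the right side of (16), by (15) and $\tau^*\ge\tau_0$. Hence $J_o'(x)\ge0$. ∎

## Appendix D: Proof of Theorem 4

Let $\varphi_t(v)=c_t(W(t)+v)-c_t(W(t))$. This function is convex and vanishes at $0$.

*Upper bound in part 1.* Given a joint policy, put $z=x-U$, $a=\Delta(z^+)$ and $b=-\Delta(z^-)$. The increments $a$ and $b$ never have opposite signs, and $a+b=P-W$. With $c=Y/R\ge1$, convexity gives

$$\varphi_t(a+b)\ge\varphi_t(a)+\varphi_t(b)\ge c\,\varphi_t(a/c)+\varphi_t(b).$$

The draws $W+b$ and $W+a/c$ lie between $W$ and $P$, so they lie in $[0,P_{peak}]$. We have $0\le z^-\le U$ and $\Delta(z^-)\le W=W_1$, so $z^-$ is a feasible backlog. We also have $0\le z^+\le Y$ and $|a|/c\le R\le D$, so $z^+/c$ is a feasible battery level. Both policies have the forecast of the joint policy, and the bound follows.

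*Sharpness in part 1.* In the remaining two examples, $P_{peak}$ is large enough not to bind. Let $n=\lceil Y/R\rceil$ and repeat this frame:

- $n$ slots of unit price $1$ with $W_1=Y/n$;
- $\delta$ idle slots of unit price $1$;
- $n$ slots with $W_1=Y$ and bill $(P-Y)^+$;
- one idle slot in which energy is free.

Postponement alone saves nothing, because the first block of work cannot reach a cheaper slot. Outside the free slot we have $\varphi_t(v)\ge v$, so the battery alone saves at most $R$ per frame.

In each slot of the third block, the joint policy draws exactly $Y$ and increases both its level and its backlog by $Y/n$. It clears the backlog in the free slot and serves the next first block from the battery. It saves $Y$ per frame.

*Part 2.* Let $R=D=Y$ and fix an integer $m$. A frame consists of $m$ pairs of slots followed by one free idle slot. The first slot of a pair has $W_1=mY$ and bill $(P-mY)^+$. The second has $W_2=Y$ and unit price $1$.

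Postponement alone saves nothing, since only the intolerant work has a cost. As before, the battery alone saves at most $Y$ per frame.

In the first slot of each pair, the joint policy draws $mY$, fills the battery and increases the backlog by $Y$. In the second slot, it empties the battery. The backlog never exceeds $mY$, so (1) holds for $\delta\ge2$, and the free slot clears it. The saving is $mY$ per frame, and $m$ is arbitrary. ∎
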